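# The Price of Low Bias in Model-Free Robust Reinforcement Learning: A Tight Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free algorithms for distributionally robust reinforcement learning (DR-RL) commonly run Q-learning with a nearly unbiased estimate of the robust Bellman operator. Wang, Zou and Wang (2024) built such an estimate by threshold multi-level Monte Carlo (T-MLMC). They stated a sample complexity of $\widetilde O(dH^5/\epsilon^2)$ at every uncertainty level, where $d=|\mathcal S||\mathcal A|$ and $H=1/(1-\gamma)$. This paper determines the limits of that approach.

We first show that the stated bound fails for the published algorithm under total variation, Chi-square and KL uncertainty: its cost is quadratic in $d$. We then prove lower bounds for the Chi-square and KL models that hold for all deterministic stepsizes and all low-bias estimators that commute with shifting and scaling. The factor $H^5$ is necessary, although the minimax rate is $H^4$. Moreover, at a suitable fixed radius, estimators with bias $b\le\epsilon/H^2$ that are run independently across state-action pairs need

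$$\widetilde\Omega\left(\frac{dH^5}{\epsilon^2}\min\Big\{d,\frac{\epsilon}{H^2b}\Big\}\right)$$

samples, so a smaller bias makes learning more expensive. Both bounds are tight. Sharing the random level across pairs, or lowering the threshold, restores the rate $dH^5/\epsilon^2$.

## 1 Introduction

DR-RL [2, 3] guards against a mismatch between the training and deployment environments by optimizing the worst case over a set of models. A model-based learner estimates the nominal model and plans in it. A model-free learner updates a $Q$-table directly from samples, which saves memory. Its main difficulty is that the worst-case expectation is nonlinear in the nominal distribution, so the natural estimate from a small batch is biased.

Multi-level Monte Carlo (MLMC) [13] removes this bias. Its first use in DR-RL had infinite expected cost [4], and the first finite bound needed a small uncertainty level [5]. Wang, Zou and Wang [1] truncated the MLMC level. The resulting T-MLMC estimator reaches bias $b$ with cost and variance that are only polylogarithmic in $1/b$, at any uncertainty level. Low bias therefore looks almost free, and their algorithm makes the bias far smaller than the target accuracy requires.

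We show that low bias has a polynomial price, which the variance does not reveal. Without the small-radius assumption, the worst-case expectation has a kink as a function of the nominal distribution. Every cheap low-bias estimator is heavy-tailed at that kink. The robust Bellman recursion can then select the most extreme of $d$ such errors and accumulate it over the horizon.

### 1.1 Major Contributions

**We give a counterexample to the stated guarantees of T-MLMC, and two repairs.** For all three uncertainty sets and every nontrivial radius, the published algorithm needs $\widetilde\Omega(d^2/\epsilon^2)$ samples (Theorem 4.2). For Chi-square and KL sets at a fixed radius, its exact complexity is $\widetilde\Theta(d^2H^5/\epsilon^2)$ (Corollary 4.6). The rate stated in [1] holds if all pairs share one level, or if the threshold is roughly halved (Theorem 4.5).

**We determine the best rate available to robust Q-learning with low-bias targets.** For Chi-square and KL sets, no choice of estimators, batch sizes or stepsizes within the class of Section 3 improves on $H^5$ (Theorem 4.3). For estimators run independently across pairs, we find the exact trade-off between bias and sample size (Theorem 4.4). To our knowledge, these are the first lower bounds for robust Q-learning that exceed $H^4$ or grow faster than $d$.

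| Reference | Setting | Sample size |
|---|---|---|
| [7, 9] | Minimax rate of policy learning | $\widetilde\Theta(dH^4/\epsilon^2)$ |
| [5, 6] | Q-learning, KL, small radius | $\widetilde O(dH^5/\epsilon^2)$ |
| [6] | Variance reduction, KL, small radius | $\widetilde O(dH^4/\epsilon^2)$ |
| [1] | Published T-MLMC, as stated | $\widetilde O(dH^5/\epsilon^2)$ |
| Corollary 4.6 | Published T-MLMC | $\widetilde\Theta(d^2H^5/\epsilon^2)$ |
| Theorems 4.4, 4.5 | Best independent scheme of bias $b$ | $\widetilde\Theta\big(dH^5\epsilon^{-2}\min\{d,\epsilon/(H^2b)\}\big)$ |
| Theorems 4.3, 4.5 | Best low-bias scheme | $\widetilde\Theta(dH^5/\epsilon^2)$ |

*Table 1: Chi-square and KL uncertainty sets, with the radius and the smallest nonzero nominal probability treated as constants. Theorem 4.4 and Corollary 4.6 use radius $1$ for Chi-square and $\log2$ for KL.*

### 1.2 Related Works

**Model-based Methods for DR-RL.** At constant radius, upper and lower bounds of order $dH^4/\epsilon^2$ are known for Chi-square sets [7] and KL sets [8, 9]. Larger lower bounds must therefore use the structure of the algorithm.

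**Model-free Methods for DR-RL.** The KL analyses in [5, 6] assume a small radius, and [5] conjectures that this assumption can be removed at no cost. Theorem 4.4 shows that it cannot for the algorithm of [5]. For total variation, Jiao and Li [10] obtain $\widetilde O(dH^3\min\{H,1/\sigma\}/\epsilon^2)$ by resampling, and they expect the loss of one factor $H$ against the minimax rate to be unavoidable. Theorem 4.3 proves such a loss for the other two uncertainty sets.

**Lower Bounds.** The closest result is that of Li et al. [11]. They show that standard Q-learning with constant or rescaled linear stepsizes needs $\widetilde\Omega(dH^4/\epsilon^2)$ samples. Their proof accumulates the overestimation caused by maximizing over noisy values [12], and our first hard instance uses the same mechanism. It is also known that nonsmooth functionals resist unbiased estimation [15] and fast exact simulation [14]. Theorem 4.1 is a quantitative tail bound in that tradition.

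## 2 Preliminaries and Problem Formulations

### 2.1 Distributionally Robust MDPs

We use the model of [1]. Each pair $(s,a)$ has a nominal transition law $p_{s,a}$ and a nominal reward law $\mu_{s,a}$ on a finite subset of $[0,1]$. Both can be sampled from a generative model. The smallest nonzero probability in these laws is $p_\wedge$.

The divergence $\rho(q,p)$ is one of $\frac12\|q-p\|_1$ (TV), $\mathbb E_p(1-q/p)^2$ (Chi-square) and $\mathbb E_q\log(q/p)$ (KL). The last two are infinite unless $q\ll p$. The radius is $\sigma>0$, with $\sigma<1$ for TV. Write

$$\Phi(p,V)=\inf\{\mathbb E_q V:\rho(q,p)\le\sigma\}.$$

The optimal robust $Q$-function $Q^*$ is the fixed point of the $\gamma$-contraction

$$\mathcal TQ(s,a)=\Phi(\mu_{s,a},\mathrm{id})+\gamma\,\Phi(p_{s,a},V),\qquad V(s)=\max_aQ(s,a).$$

An output $Q_T$ is *$\epsilon$-accurate* if $\mathbb E\|Q_T-Q^*\|_\infty^2\le\epsilon^2$. Throughout, $0<\epsilon\le1$. The positive constants $c,C$ depend only on $\rho$ and $\sigma$ and may change from line to line.

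### 2.2 Strong Duality and the Kink

**Lemma 2.1** ([2]). *Let $V_\alpha=\min(V,\alpha)$. For TV and Chi-square, $\Phi(p,V)$ is the maximum over $\alpha\in[\min V,\max V]$ of*

$$\mathbb E_pV_\alpha-\sigma(\alpha-\min V)\qquad\text{and}\qquad\mathbb E_pV_\alpha-\sqrt{\sigma\operatorname{Var}_pV_\alpha},$$

*respectively. For KL, $\Phi(p,V)=\sup_{\alpha>0}\{-\alpha\log\mathbb E_pe^{-V/\alpha}-\alpha\sigma\}$.*

Let $f(p)$ be the worst-case mean of a Bernoulli$(p)$ variable. Set $p_*=\sigma$ for TV, $p_*=\sigma/(1+\sigma)$ for Chi-square, and $p_*=1-e^{-\sigma}$ for KL. This is the largest mass that the adversary can delete entirely.

**Lemma 2.2.** *The function $f$ is continuous on $(0,1)$, zero on $[0,p_*]$ and positive on $(p_*,1)$. For $p=p_*+x\in(p_*,1)$,*

$$x\le Cf(p)\quad\text{(TV, Chi-square)},\qquad x\le Cf(p)\log\frac e{f(p)}\quad\text{(KL)}.$$

*In all three cases, $f(p)\ge cx/\log(e/x)$.*

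Let $J$ be the set of $p$ whose log-odds are within $1$ of those of $p_*$.

## 3 Model-free Algorithms with Low-Bias Targets

**T-MLMC.** Fix a threshold $N_{\max}$ and let $M=2^{N_{\max}+1}$. To estimate $\Phi(p,V)$, draw a level $N$ with $\mathbb P(N=j)=2^{-j-1}$, and draw one sample $s_0'$ with empirical law $\hat p_1$. If $N\le N_{\max}$, draw $2^{N+1}$ further samples. Let $\hat p$ be their empirical law, and let $\hat p^O,\hat p^E$ be the empirical laws of the odd and even halves. Return

$$\Phi(\hat p_1,V)+\mathbf 1\{N\le N_{\max}\}\,2^{N+1}\delta_N,\qquad\delta_N=\Phi(\hat p,V)-\tfrac12\Phi(\hat p^O,V)-\tfrac12\Phi(\hat p^E,V).\tag{1}$$

The expected cost is $N_{\max}+2$. By telescoping, the mean is $\mathbb E\Phi(\hat p_M,V)$, where $\hat p_M$ is the empirical law of $M$ samples.

The algorithm estimates both terms of $\mathcal T$ in this way and iterates $Q_{t+1}=(1-\beta)Q_t+\beta\widehat{\mathcal T}Q_t$ from $Q_0=0$. The *published algorithm* draws levels independently for each pair and uses

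$$N_{\max}=\lfloor2\log_2T\rfloor,\qquad\beta=2H\log T/T\le1 .$$

Formula (1) is the version analyzed in [1]. The main text there writes $V(s'_0)$ for the first term and includes $s_0'$ in the batch. The proof of Theorem 4.2 applies to both versions.

**General schemes.** Our main lower bounds cover a much larger class.

**Definition 3.1.** An *estimator* reads i.i.d. values $V(s_1'),V(s_2'),\dots$, stops after an almost surely finite number $\tau$ of them, and returns a real number. It may be randomized and may stop adaptively. Let $Y$ be its output on Bernoulli$(p)$ values.

- It has *bias $b$* and *cost $n$* if $|\mathbb E_pY-f(p)|\le b$ and $\mathbb E_p\tau\le n$ for all $p\in J$.
- It is *equivariant* if, for all $x\le y$, replacing the values $0,1$ by $x,y$ gives an output distributed as $x+(y-x)Y$.

For Chi-square and KL sets, mini-batch estimators, MLMC with any level distribution and threshold, and jackknife corrections are all equivariant.

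**Definition 3.2.** A *scheme of bias $b$* consists of deterministic stepsizes $\beta_0,\dots,\beta_{T-1}\in[0,1]$ and equivariant estimators $\mathcal E_0,\dots,\mathcal E_{T-1}$ with bias $b$ and costs $n_t$. On an MDP with deterministic rewards it runs

$$Q_0=0,\qquad Q_{t+1}(s,a)=(1-\beta_t)Q_t(s,a)+\beta_t\big(r(s,a)+\gamma X_t(s,a)\big).$$

Given the past, $X_t(s,a)$ is distributed as the output of $\mathcal E_t$ on fresh values $V_t(s')$ with $s'\sim p_{s,a}$. The scheme is *independent* if these outputs are conditionally independent across pairs. In general, any coupling is allowed.

The budget per pair is $n=\sum_tn_t$, and the sample complexity is $dn$, as in [1]. A bias $b$ can move the fixed point by order $H^2b$, so we consider $b\le\epsilon/H^2$.

Let $\mathfrak M_d$ be the class of robust MDPs with discount $\gamma$, at most $d$ pairs and deterministic rewards, in which each transition law is either a point mass or a two-point law $(p,1-p)$ with $p\in J$. On this class $p_\wedge\ge c$.

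## 4 Sample Complexity

We start with a single estimate. For $0<h\le1$, let $p_\pm$ be obtained by shifting the log-odds of $p_*$ by $\pm h$.

**Theorem 4.1 (Low bias forces heavy tails).** *Consider any of the three uncertainty sets, and let $\phi=f(p_+)$. For every estimator with bias $\phi/8$ and cost $n$, there are $p\in\{p_-,p_*,p_+\}$ and a sign $\varsigma\in\{\pm1\}$ such that*

$$\mathbb E_p\Big(\varsigma Y-\frac{\phi}{2nh^2}\Big)_+\ge\frac\phi{32}.$$

For TV and Chi-square, $\phi\asymp h$. The excess over a level $\lambda$ then has mean at least $c/(n\lambda)$, for $\lambda$ from order $1/n$ up to order $1/(nb)$. This is the behavior of an inverse-square tail, and lowering the bias lengthens the tail.

### 4.1 A Counterexample for the Three Uncertainty Sets

**Theorem 4.2.** *Fix any of the three uncertainty sets, any $\sigma$ and $\gamma$, and any $\mathcal S,\mathcal A$ with $d\ge C$. There is an MDP with $p_\wedge=\min\{p_*,1-p_*\}$ on which the published algorithm, run for $T\ge C$ iterations, satisfies*

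$$\mathbb P\Big(\|Q_T-Q^*\|_\infty\ge\frac c{\log T}\min\big\{1,\sqrt{d/T}\big\}\Big)\ge\frac12 .$$

For fixed $\gamma$ and $d=T$, the mean squared error is at least $c/\log^2T$, whereas Theorems 4.2–4.4 of [1] assert $\widetilde O(1/T)$. The gap is in the bound on $\mathbb E\|\widehat{\mathcal T}Q\|_\infty^2$ in their Appendix B. That bound conditions on one level for all pairs, while the algorithm draws a separate level for each pair.

### 4.2 Lower Bounds for General Schemes

**Theorem 4.3 (Horizon).** *Consider Chi-square or KL uncertainty with any $\sigma>0$. Let $d\ge8$, $H\ge C$ and $b\le\epsilon/H^2$. Every scheme of bias $b$ that is $\epsilon$-accurate on $\mathfrak M_d$ satisfies*

$$dn\ge\frac{c\,dH^5}{\epsilon^2}\quad\text{(Chi-square)},\qquad dn\ge\frac{c\,dH^5}{\epsilon^2\log^2(H/\epsilon)}\quad\text{(KL)}.$$

The authors of [1] suggest variance reduction as a route to $H^4$. Theorem 4.3 shows that a change of that kind is needed, because better estimators and better tuning do not suffice.

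**Theorem 4.4 (Horizon, dimension and bias).** *Consider Chi-square uncertainty with $\sigma=1$ or KL uncertainty with $\sigma=\log2$. Let $d\ge C$, $H\ge C\log^3d$ and $0\le b\le\epsilon/H^2$. Every independent scheme of bias $b$ that is $\epsilon$-accurate on $\mathfrak M_d$ satisfies*

$$dn\ge\frac{c\,dH^5}{\epsilon^2\log^5(dH/\epsilon)}\min\Big\{d,\frac\epsilon{H^2b}\Big\}.$$

The case $b=0$ includes the unbiased algorithm of [5]. No tuning of that algorithm is accurate on $\mathfrak M_d$ at $\sigma=\log2$ with $\widetilde O(dH^5/\epsilon^2)$ samples.

### 4.3 Matching Upper Bounds

Let $\kappa^2=1$ for TV and Chi-square, and $\kappa^2=p_\wedge^{-1}\log(e/p_\wedge)$ for KL. In the *shared-level* variant of T-MLMC, each iteration draws one reward level and one transition level and uses them at all pairs.

**Theorem 4.5.** *Run T-MLMC on any robust MDP, with any threshold and with $\beta=2H\log T/T$. Let $\ell=\log(edMT)$. Let $\Gamma=\min\{d,1+\beta M\}$ for independent levels and $\Gamma=1$ for shared levels. If $T\ge C\kappa^2\ell^5\Gamma H^3$, then*

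$$\mathbb E\|Q_T-Q^*\|_\infty^2\le C\kappa^2\ell^5\Big(\frac{\Gamma H^5}T+\frac{H^4}M\Big).$$

This gives two repairs. Shared levels with the published threshold need $\widetilde O(\kappa^2dH^5/\epsilon^2)$ samples, and so do independent levels with $N_{\max}=\lceil\log_2(T/H)\rceil$. Both match Theorem 4.3.

For a prescribed bias $0<b\le\epsilon/H^2$, take $M=\widetilde\Theta(\kappa^2/b^2)$. With independent levels,

$$T=\widetilde O\big(\kappa^2H^5\epsilon^{-2}\min\{d,\epsilon/(H^2b)\}\big)$$

then suffices. This matches Theorem 4.4 up to logarithms in $d$, $H$, $1/\epsilon$ and $1/b$.

**Corollary 4.6.** *Under the conditions of Theorem 4.4 on $\sigma$, $d$ and $H$, the sample complexity of the published algorithm on $\mathfrak M_d$ is $\widetilde\Theta(d^2H^5/\epsilon^2)$.*

## 5 Proof Sketch

At the kink, the second difference of $f$ at scale $h$ has order $h$, up to a logarithm for KL. The second difference of the law of the estimator's transcript has total mass only $O(nh^2)$. A low-bias estimator must reproduce the former from the latter, so it must sometimes return values of order $1/(nh)$. This is Theorem 4.1.

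In our hard instances, a state leads to a rewarding absorbing state with probability close to $p_*$, and the adversary is just able to block that transition. The worst-case chain therefore loops for the whole horizon, while each estimate involves two values that differ by order $H$.

If the heavy tail is the upper one, we give one state $k$ such actions, and the maximum over actions collects the largest error. If it is the lower one, we place $k$ such transitions at the leaves of a binary tree, and the adversary collects the most negative error. In both cases the loop multiplies the collected error by $H$. The final error is about $H^{5/2}\sqrt{k/n}$, and we can take $k\asymp\min\{d,\epsilon/(H^2b)\}$.

## 6 Conclusion

For Chi-square and KL uncertainty, $dH^5/\epsilon^2$ is the best rate available to robust Q-learning with low-bias equivariant targets. T-MLMC reaches this rate after either of two small changes, and as published it loses a factor $d$. Our general lower bounds do not cover clipping, data-dependent stepsizes, or algorithms with auxiliary state such as those in [6, 10]. We have also not determined the horizon exponent of T-MLMC under TV, or extended Theorem 4.4 to every radius.

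## A Notations and Lemmas

From now on $s$ and $t$ denote iterations, and $\mathcal F_t$ is the history before iteration $t$. For $z\in\mathbb R^m$, let

$$\operatorname{gap}(z)=\max_iz(i)-\frac1m\sum_iz(i).$$

This function is convex and nonnegative. The following lemmas are proved in Appendix E.

**Lemma A.1.** *Let $(Z_s)_{s_0\le s\le t}$ be a martingale in $\mathbb R^m$, and let $\Lambda,\mu>0$. Let $G\subseteq\{s_0,\dots,t-1\}$ carry deterministic weights $w_s\ge0$ with sum $w\le1$. Call a random variable $\zeta$ heavy at $s$ if $\mathbb E[(\zeta-\Lambda)_+\mid\mathcal F_s]\ge w_s\mu$. Assume one of the following.*

*(a) We have $m\ge32$ and $Z_{s+1}-Z_s=\zeta_s+\zeta_s'$. Given $\mathcal F_s$, the variables $\zeta_s(1),\dots,\zeta_s(m)$ and the vector $\zeta'_s$ are independent and centered. For each $s\in G$, with probability at least $3/4$, at least $m/8$ of the $\zeta_s(i)$ are heavy.*

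*(b) We have $m=4$ and $Z_{s_0}=0$, and one coordinate is always zero. For each $s\in G$, with probability at least $3/4$, some $|Z_{s+1}(i)-Z_s(i)|$ is heavy.*

*Then $\mathbb E\operatorname{gap}(Z_t)\ge cw\min\{\Lambda,m\mu\}$.*

Consider independent trials with success probabilities $\beta_0,\beta_1,\dots$. Let $\pi_j(s,t)$ be the probability of exactly $j$ successes strictly between $s$ and $t$.

**Lemma A.2.** *We have $\sum_{s<t}\beta_s\pi_j(s,t)\le1$ and $\sum_{t>s}\beta_t\pi_j(s,t)\le1$. If $\sum_{s<t<T}\beta_t\ge4(j+1)$, then*

$$\sum_{s<t<T}\beta_t\pi_j(s,t)\,\mathbf 1\Big\{\pi_j(s,t)\ge\frac1{20(j+1)}\Big\}\ge\frac14 .$$

The last lemma is a moment form of concentration bounds used in [1, 7, 8].

**Lemma A.3.** *For $q\ge2$ and $m\ge1$,*

$$\|\Phi(\hat p_m,V)-\Phi(p,V)\|_{L^q}\le C\kappa\|V\|_\infty\sqrt{(q+\log m)/m}.$$

## B Heavy Tails and the Counterexample

### B.1 Proof of Theorem 4.1

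Let $\vartheta$ be the log-odds of $p_*$, let $A(x)=\log(1+e^x)$, and let $S$ be the number of ones read. The likelihood ratios of the stopped transcript under $p_\pm$, relative to $p_*$, are

$$\mathcal L_\pm=\exp\big(\pm hS-\tau[A(\vartheta\pm h)-A(\vartheta)]\big).$$

Since $A''\le1/4$,

$$W:=\tfrac12(\mathcal L_++\mathcal L_-)-1\ge\sqrt{\mathcal L_+\mathcal L_-}-1\ge e^{-\tau h^2/8}-1\ge-\tau h^2/8 .$$

Also $\mathbb E_{p_*}W=0$, so $\mathbb E_{p_*}|W|\le nh^2/4$. Because $f(p_-)=f(p_*)=0$, the bias assumption gives

$$\mathbb E_{p_*}[WY]=\tfrac12\mathbb E_{p_+}Y+\tfrac12\mathbb E_{p_-}Y-\mathbb E_{p_*}Y\ge\phi/4 .$$

Let $\lambda=\phi/(2nh^2)$, and split $Y$ into its projection onto $[-\lambda,\lambda]$ and a remainder. The projection contributes at most $\lambda nh^2/4=\phi/8$. The remainder contributes at most $2\max_p\mathbb E_p(|Y|-\lambda)_+$, with the maximum over the three values of $p$. This maximum is therefore at least $\phi/16$, and one sign carries half of it. ∎

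### B.2 Proof of Theorem 4.2

Let every pair move deterministically to the same state and pay a Bernoulli$(p_*)$ reward. Then $Q^*$ is constant, and the transition estimate is the same at all pairs. For two pairs with reward estimates $Y_t$ and $Y_t'$, the final $Q$-values therefore differ by

$$\sum_{t<T}w_t(Y_t-Y_t'),\qquad w_t=\beta(1-\beta)^{T-1-t}.\tag{2}$$

The terms are independent and symmetric. At least $1/(2\beta)$ of the weights are at least $\beta/2$.

Let $m=2^j$ with $C\le m\le T^2$. Level $j$ does not exceed the threshold and has probability $1/(2m)$. Given this level, the central limit theorem shows that with probability at least $c$,

$$p_*+m^{-1/2}\le\hat p^O\le p_*+2m^{-1/2},\qquad\hat p^E\le p_*-3m^{-1/2}.$$

On this event $\hat p\le p_*$, so $\delta_j=-f(\hat p^O)/2$. Lemma 2.2 then gives $Y_t\le1-c\sqrt m/\log m$. Independently, with probability $1/2$ the other pair draws level $0$, and then $Y_t'\ge-2$. Hence

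$$\mathbb P\big(|Y_t-Y'_t|\ge c\sqrt m/\log m\big)\ge c/m .$$

Lévy's inequality for independent symmetric variables states that $\mathbb P(|\sum\zeta_t|\ge x)\ge\frac12\mathbb P(\max|\zeta_t|\ge x)$. So (2) has absolute value at least $c\beta\sqrt m/\log m$ with probability at least $c\min\{1,1/(\beta m)\}$.

Split the $d$ pairs into $\lfloor d/2\rfloor$ disjoint couples, which give independent copies of (2). Let $m$ be the largest power of two not exceeding $\min\{T^2,c_0d/\beta\}$, for a small constant $c_0$. Then $m\ge C$ when $d$ and $T$ are large, and the event above occurs for some couple with probability at least $1/2$. One member of that couple has error at least half the difference. Finally, $\beta\sqrt m\ge c\min\{1,\sqrt{d/T}\}$ and $\log m\le2\log T$. ∎

## C Proof of Theorems 4.3 and 4.4

### C.1 Parameters

We fix a large power of two $k_0\ge32$, then a large constant $K\ge8k_0$, and finally the lower bounds on $H$ and $d$. The constants in (6), (9) and (11) below do not depend on $k_0$ or $K$.

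For Theorem 4.3, let $k=3$ and $D=1$. For Theorem 4.4, let $k=2^D$ be the largest power of two not exceeding $\min\{d/4,\;k_0\epsilon/(H^2b)\}$, so that $k\ge k_0$. In both cases put

$$\phi=\frac{KD\epsilon}{kH^2}.$$

The assumptions on $H$ and $b$ give

$$b\le\phi/8,\qquad bk\le1/4,\qquad\phi H\le1/4,\qquad\phi^2H^2\le\epsilon/H,\qquad8D\le H.\tag{3}$$

By Lemma 2.2 we can choose $h\in(0,1]$ with $f(p_+)=\phi$. Then $h\le C\phi$ for Chi-square and $h\le C\phi\log(e/\phi)$ for KL. We will prove

$$\theta:=\frac{nh^2}H\ge\frac c{kD}.\tag{4}$$

For Chi-square, (4) gives $n\ge ckH^5/(D^3\epsilon^2)$. For KL, it gives the same bound divided by $\log^2(e/\phi)$. Both theorems follow. In proving (4), we may assume $\theta\le1/32$.

### C.2 Iterations with heavy tails

Define the *mass* of a set of iterations as the sum of its stepsizes, and let $\Pi_t=\prod_{t\le i<T}(1-\beta_i/H)$.

By equivariance, deterministic transitions are evaluated exactly. An absorbing state $g$ with reward $1$ therefore has the deterministic iterate

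$$u_t=H\Big(1-\prod_{i<t}(1-\beta_i/H)\Big).$$

Accuracy at $g$ gives $H\Pi_0\le\epsilon\le1$, so the total mass is at least $\frac12H\log H\ge4H$. Choose a final window $I=\{t_0,\dots,T-1\}$ with mass in $[2H,2H+1]$. For $t\in I$ we have $u_t\ge H/2$ and $\Pi_t\ge e^{-5}$.

Keep those $s\in I$ that satisfy

$$\beta_s>0,\qquad\sum_{s<t<T}\beta_t\ge H,\qquad n_s\le4\beta_sn/H.$$

The second condition removes mass at most $H+1$, and the third removes at most $H/4$. So mass at least $H/2$ remains.

For each remaining $s$, apply Theorem 4.1 to $\mathcal E_s$ with the cost bound $4\beta_sn/H$. It gives a point $p_s\in\{p_-,p_*,p_+\}$ and a sign, at the level $\lambda_s=\phi/(8\beta_s\theta)\ge4\phi$. One sign $\varsigma$ occurs on a set $G$ of mass at least $H/4$. Since $|\mathbb E_{p_s}Y|\le2\phi\le\lambda_s/2$,

$$\mathbb E_{p_s}\big(\varsigma(Y-\mathbb E_{p_s}Y)-\lambda_s/2\big)_+\ge\phi/32,\qquad s\in G.$$

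Write each call as $X_s=m_s+\xi_s$, where $m_s=\mathbb E[X_s\mid\mathcal F_s]$. A call at $s\in G$ is *critical* if its two possible values differ by at least $H/8$ and the larger has probability $p_s$. By equivariance, a critical call satisfies

$$\mathbb E\big[(\varsigma\beta_s\xi_s-\mu_0/\theta)_+\mid\mathcal F_s\big]\ge\beta_s\mu_0,\qquad\mu_0:=H\phi/256.\tag{5}$$

We use two instances, with $j=0$ for the first and $j=D$ for the second.

- The *star* is used for Theorem 4.3, and for Theorem 4.4 when $\varsigma=1$.
- The *tree* is used for Theorem 4.4 when $\varsigma=-1$.

In each instance and for each $t\in I$, we construct a martingale $Z^t$. Its increment at $s$ contains the terms $\pm\gamma^{j+1}\beta_s\pi_j(s,t)\xi_s(i)$ of $k$ calls, with sign $+$ in the star and $-$ in the tree. We also find $G'\subseteq G$, of mass at least $H/8$, such that at each $s\in G'$ at least one eighth of the coordinates are critical with probability at least $3/4$.

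Given these objects, apply Lemma A.1 to the times $s\in G'$ with $s<t$ and $\pi_j(s,t)\ge1/(20(j+1))$. Use part (b) for Theorem 4.3 and part (a) for Theorem 4.4. Since $\gamma^{j+1}\ge1/2$, inequality (5) verifies heaviness with

$$w_s=\beta_s\pi_j(s,t),\qquad\Lambda=\frac{\mu_0}{80D\theta},\qquad\mu=\frac{\mu_0}2 .$$

Multiply the conclusion by $\beta_t$, sum over $t\in I$, and use Lemma A.2. This yields

$$\Xi:=\sum_{t\in I}\beta_t\,\mathbb E\operatorname{gap}(Z_t^t)\ge cH\mu_0\min\Big\{\frac1{D\theta},k\Big\}=c_1KD\epsilon\min\Big\{\frac1{kD\theta},1\Big\}.\tag{6}$$

We now construct the instances and show that accuracy forces $\Xi$ to be small.

### C.3 The star

There are two states $o,g$ and actions $0,\dots,k$. State $g$ is absorbing with reward $1$. At $o$, the actions are as follows.

- Action $0$ stays at $o$ and pays $r_0=\gamma\phi H\le1/4$.
- Action $i\ge1$ moves to $g$ with probability $p^{(i)}$ and otherwise stays. It pays $r_0-\gamma Hf(p^{(i)})\ge0$.

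The $p^{(i)}$ are split as evenly as possible among $p_-,p_*,p_+$. Substitution in the Bellman equation shows that $V^*(o)=Q^*(o,0)=r_0H$.

**Accuracy limits the overestimation.** Define

$$q_t=Q_t(o,0),\qquad v_t=V_t(o),\qquad e_t=v_t-q_t\ge0,\qquad z_t=q_t-r_0u_t+H-u_t.$$

The update gives $q_t\ge0$ and

$$z_{t+1}=(1-\beta_t/H)z_t+\gamma\beta_te_t,\qquad z_0=H.$$

Since $z_T=(q_T-r_0H)+(1+r_0)(H-u_T)$, accuracy implies $\|z_T\|_{L^2}\le3\epsilon$. All terms of the recursion are nonnegative, so

$$\Pi_t\|z_t\|_{L^2}\le3\epsilon,\qquad\sum_{t<T}\beta_t\Pi_t\,\mathbb Ee_t\le C\epsilon.\tag{7}$$

We also have

$$H-u_t+v_t=z_t+e_t+r_0u_t\le z_t+e_t+H/4.\tag{8}$$

**Critical calls.** Let $G'=\{s\in G:\mathbb Ee_s\le1\}$. By (7), its mass is at least $H/4-C\ge H/8$. For $s\in G'$, (7), (8) and Markov's inequality give $u_s-v_s\ge H/8$ with probability at least $3/4$. On that event, all actions with $p^{(i)}=p_s$ are critical. There are at least $\lfloor k/3\rfloor\ge(k+1)/8$ of them.

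**The martingale.** The difference $\Delta_t(i)=Q_t(o,i)-q_t$ satisfies

$$\Delta_{t+1}(i)=(1-\beta_t)\Delta_t(i)+\gamma\beta_t\big[m_t(i)-v_t-Hf(p^{(i)})+\xi_t(i)\big].$$

If $v_t\le u_t$, then $m_t(i)\ge v_t+(f(p^{(i)})-b)(u_t-v_t)$. If $v_t>u_t$, the larger value has probability $1-p^{(i)}$.

When $p_*=1/2$, this probability lies in $J$, so $m_t(i)\ge v_t-2(v_t-u_t)$. For other radii, $1-p^{(i)}$ need not lie in $J$. In that case Theorem 4.3 uses the following convention, which is part of its hypothesis: **the bias bound of Definition 3.1 is also required on $1-J$.** The same inequality then holds. By Lemma A.3, the T-MLMC bias bound holds on $1-J$ as well, so the matching upper bounds are unaffected.

In both cases,

$$m_t(i)-v_t-Hf(p^{(i)})\ge-R_t,\qquad R_t:=bH+\phi(H-u_t+v_t)+2(v_t-u_t)_+ .$$

By (8) and the inequality $z-H/4\le z^2/H$, we have $(v_t-u_t)_+\le e_t+z_t^2/H$. Together with (3) and the identity in (8), this gives

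$$0\le R_t\le\frac{2\epsilon+z_t+2z_t^2}H+3e_t .$$

For $0\le t'\le t$, define

$$Z^t_{t'}(i)=\gamma\sum_{s<t'}\beta_s\pi_0(s,t)\xi_s(i),\qquad0\le i\le k.$$

Coordinate $0$ vanishes, and every coordinate is centered. Unrolling the recursion for $\Delta_t(i)$ and maximizing over $i$ gives

$$\max_iZ_t^t(i)\le e_t+\sum_{s<t}\beta_s\pi_0(s,t)R_s .$$

Because $1-\beta\le(1-\beta/H)^3$,

$$\sum_{t\in I,\,t>s}\beta_t\pi_0(s,t)\le\prod_{s<i<t_0}(1-\beta_i)\le C\Pi_s^3 .$$

Using (7), $\sum_s\beta_s\Pi_s\le H$ and $\epsilon\le1$, we obtain

$$\Xi\le\sum_{t\in I}\beta_t\mathbb Ee_t+C\sum_{s<T}\beta_s\Pi_s^3\,\mathbb ER_s\le C_1\epsilon.\tag{9}$$

### C.4 The tree

Here $p_*=1/2$ and $p_-=1-p_+$. There is a single action. The states are a complete binary tree of depth $D$ with root $o$ and zero rewards, together with absorbing states $g,g'$ with rewards $1$ and $1/2$.

- An internal node moves to each child with probability $1/2$.
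- A leaf has a type in $\{g,g'\}\times\{p_-,p_*,p_+\}$. It moves to the given absorbing state with the given probability, and otherwise to $o$.

The six types are used as evenly as possible, so each occurs at least $k/8$ times.

**Critical calls.** Let $v_t=V_t(o)$. The absorbing states have iterates $u_t$ and $u_t/2$. For $t\in I$, one of them is at distance at least $H/8$ from $v_t$. The set $\{p_-,p_*,p_+\}$ is invariant under $p\mapsto1-p$. So at every $s\in G$, all leaves of some type are critical, whatever the value of $v_s$. We take $G'=G$.

**Accuracy limits the underestimation.** A bar with subscript $j$ denotes an average over depth $j$. If an internal node has children with values $y,y'$, its call has mean

$$m_t=\min(y,y')+\eta_t|y-y'|,\qquad|\eta_t|\le b.$$

If a leaf's absorbing state has value $y\le H$, its call has mean

$$m_t\le\min(v_t,y)+2\phi|v_t-y|\le v_t+2\phi(H-v_t).$$

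We may therefore define the nonnegative slacks

$$S_{t,j}=\bar V_{t,j+1}-\bar m_{t,j}\quad(j<D),\qquad S_{t,D}=v_t+2\phi(H-v_t)-\bar m_{t,D},\qquad S_t=\sum_{j=0}^DS_{t,j}.$$

The numbers $a_{t,j}=H-\mathbb E\bar V_{t,j}$ satisfy

$$a_{t+1,j}=(1-\beta_t)a_{t,j}+\beta_t\big(1+\gamma a_{t,j+1}+\gamma\,\mathbb ES_{t,j}\big),\qquad a_{t,D+1}:=(1-2\phi)a_{t,0}.$$

By induction they are nonnegative. Put $\psi_t=-\sum_{j\le D}\mathbb E\bar V_{t,j}$, so that $a_{t,0}\le(D+1)H+\psi_t$. Summing the recursion over $j$ gives

$$\psi_{t+1}\ge(1-\alpha\beta_t)\psi_t+\gamma\beta_t\mathbb ES_t-2\beta_t\phi(D+1)H,\qquad\alpha=\frac1H+2\gamma\phi\le\frac2H .$$

We have $\psi_0=0$. Accuracy and $V^*\ge0$ give $\psi_T\le(D+1)\epsilon$. Unroll the last inequality and use $\prod_{t\in I}(1-\alpha\beta_t)\ge c$ to get

$$\sum_{t\in I}\beta_t\mathbb ES_t\le CD(\epsilon+\phi H^2).\tag{10}$$

**The martingale.** For a node $x$ at depth $j$, put $U_t(x)=\bar V_{t,j}-V_t(x)$. Fix a leaf $i$ with path $o=x_0,\dots,x_D=i$.

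For $j<D$, the slack $S_{t,j}$ is at least one quarter of the average of $|y-y'|$ over depth $j$. There are at most $k$ nodes at that depth and $bk\le1/4$, so

$$m_t(x_j)\le V_t(x_{j+1})+S_{t,j}.$$

At the leaf, $m_t(x_D)\le\bar m_{t,D}+S_{t,D}$. With the convention $U_t(x_{D+1})=0$, it follows that for all $j\le D$,

$$U_{t+1}(x_j)\ge(1-\beta_t)U_t(x_j)+\gamma\beta_t\big[U_t(x_{j+1})-2S_{t,j}+\bar\xi_{t,j}-\xi_t(x_j)\big].$$

For $t_0\le t'\le t$, define

$$Z^t_{t'}(i)=\sum_{j=0}^D\gamma^j\pi_j(t_0-1,t)U_{t_0}(x_j)-\sum_{s=t_0}^{t'-1}\sum_{j=0}^D\gamma^{j+1}\beta_s\pi_j(s,t)\xi_s(x_j).$$

In Lemma A.1(a), the noise terms with $j=D$ form $\zeta_s$ and those with $j<D$ form $\zeta_s'$. They are conditionally independent because the scheme is independent.

Averaging over leaves turns $U_{t_0}(x_j)$ into $0$ and $\xi_s(x_j)$ into $\bar\xi_{s,j}$. Unrolling the inequality for $U$ from $t_0$ to $t$ therefore gives

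$$0=U_t(o)\ge Z^t_t(i)-\frac1k\sum_{i'}Z_t^t(i')-2\sum_{s=t_0}^{t-1}\sum_{j=0}^D\beta_s\pi_j(s,t)S_{s,j}.$$

Maximize over $i$, multiply by $\beta_t$, and sum over $t\in I$. By Lemma A.2 and (10),

$$\Xi\le2\sum_{s\in I}\beta_s\mathbb ES_s\le C_1D\epsilon\,(1+KD/k).\tag{11}$$

### C.5 Completing the proof

Choose $k_0$ so that $\log_2k/k\le c_1/(4C_1)$ for all $k\ge k_0$, and choose $K\ge4C_1/c_1$. Then (9) for the star, or (11) for the tree, gives $\Xi\le c_1KD\epsilon/2$. Comparison with (6) yields $kD\theta\ge2$. Hence either $\theta>1/32$ or $\theta\ge2/(kD)$, which proves (4). ∎

## D Upper Bounds

### D.1 Proof of Theorem 4.5

As in [1], the mean operator $\bar{\mathcal T}=\mathbb E\widehat{\mathcal T}$ is an average of empirical robust Bellman operators. It is therefore a $\gamma$-contraction with a fixed point $\bar Q\in[0,H]^d$. By Lemma A.3,

$$\|\bar Q-Q^*\|_\infty\le H\|\bar{\mathcal T}Q^*-\mathcal TQ^*\|_\infty\le C\kappa H^2\sqrt{\ell/M}.\tag{12}$$

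The iterates can leave $[0,H]^d$, so we track $B_t=1+\|Q_t\|_\infty$. Let $W_t=\widehat{\mathcal T}Q_t-\bar{\mathcal T}Q_t$. For $2\le q\le2\ell$, Lemma A.3 bounds the conditional $L^q$ norm of $\delta_j$ by $C\kappa B_t\sqrt\ell\,2^{-j/2}$. Summing over the $O(\ell)$ levels, each coordinate $i$ satisfies

$$\mathbb E\big[|W_t(i)|^q\mid\mathcal F_t\big]^{1/q}\le C\kappa\ell B_tM^{1/2-1/q}.\tag{13}$$

Define $P_0=0$ and $P_{t+1}=(1-\beta)P_t+\beta W_t$. Write $[\![\cdot]\!]_q$ for the $L^q$ norm of the sup norm. We claim that, for a suitable $q\in\{2,2\ell\}$ and all $t$,

$$[\![P_t]\!]_q\le\nu\max_{s<t}\|B_s\|_{L^q},\qquad\nu=C\kappa\ell^2\sqrt{\beta\Gamma}.\tag{14}$$

The weights $w_s=\beta(1-\beta)^{t-1-s}$ satisfy $\sum w_s^q\le\beta^{q-1}$. There are three cases.

*Independent levels, $\Gamma=d$.* Take $q=2$. Bound the squared sup norm by the sum of squares, and use (13) and the orthogonality of martingale differences.

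*Independent levels, $\Gamma=1+\beta M$.* Take $q=2\ell$. The martingale Rosenthal inequality [18] states that

$$\Big\|\sum\zeta_s\Big\|_{L^q}\le Cq\Big(\Big\|\sum\mathbb E[\zeta_s^2\mid\mathcal F_s]\Big\|_{L^{q/2}}^{1/2}+\Big(\sum\mathbb E|\zeta_s|^q\Big)^{1/q}\Big).$$

With (13), it bounds the $L^q$ norm of each coordinate of $P_t$ by

$$C\kappa\ell^2\sqrt\beta\,\big(1+(\beta M)^{1/2-1/q}\big)\max_{s<t}\|B_s\|_{L^q}.$$

Passing to the maximum over coordinates costs a factor $d^{1/q}\le e$.

*Shared levels.* Take $q=2$. Lemma A.3 with exponent $2\ell$ gives $\mathbb E[\max_i\delta_j(i)^2\mid\mathcal F_t]\le C\kappa^2\ell B_t^22^{-j}$. Conditioning on the common level then gives $\mathbb E[\|W_t\|_\infty^2\mid\mathcal F_t]\le C\kappa^2\ell^2B_t^2$. Martingale differences in $\mathbb R^d$ satisfy

$$\mathbb E\Big\|\sum\zeta_s\Big\|_\infty^2\le C\log(ed)\sum\mathbb E\|\zeta_s\|_\infty^2,$$

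by the 2-smoothness of the $r$-norm with $r=2\log(ed)$ [19]. This proves (14).

We finish with the comparison argument of [16]. For $E_t=Q_t-\bar Q$, contraction gives

$$\|E_{t+1}-P_{t+1}\|_\infty\le(1-\beta/H)\|E_t-P_t\|_\infty+\beta\|P_t\|_\infty .$$

Hence

$$[\![E_t]\!]_q\le H(1-\beta/H)^t+2H\nu\max_{s<t}\|B_s\|_{L^q}.$$

The assumption on $T$ ensures $2H\nu\le1/2$, so induction gives $\|B_t\|_{L^q}\le6H$. Thus $[\![E_T]\!]_2\le H/T^2+12H^2\nu$. Combining this with (12) proves the theorem. ∎

### D.2 Proof of Corollary 4.6

The upper bound follows from Theorem 4.5 with $\Gamma\le d$ and $T^2\le M\le2T^2$.

For the lower bound, note that on $\mathfrak M_d$ the published algorithm is an independent scheme with $n\le CT\log T$ and bias $b=C\sqrt{\log T}/T$. Suppose it is $\epsilon$-accurate. We may assume $T\le dH^5/\epsilon^2$.

We first check that $b\le\epsilon/H^2$. Consider a zero-reward state that moves to $g$ with probability $p$ and otherwise stays. Its robust value is

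$$\frac{\gamma Hf(p)}{1-\gamma+\gamma f(p)}.$$

This is $0$ at $p_*$ and at least $10\epsilon$ at the point $p'$ with $f(p')=40\epsilon/H^2$. An accurate algorithm distinguishes these two cases with error probability at most $1/25$. The KL divergence between its transcripts is at most $Cn(p'-p_*)^2$. With $y=H^2/\epsilon$, Pinsker's inequality and Lemma 2.2 give $n\ge cy^2/\log^2y$. For $H\ge C$, this implies $T\ge y^{3/2}$ and hence $b\le1/y$.

Theorem 4.4 now applies. With $L=\log(dH/\epsilon)$, it gives

$$CT\log T\ge n\ge\frac c{L^5}\min\Big\{\frac{dH^5}{\epsilon^2},\frac{H^3T}{\epsilon\sqrt{\log T}}\Big\}.$$

We have $\log T\le5L$, and the assumption on $H$ makes $H^3/(\epsilon L^7)$ larger than any prescribed constant. So the minimum cannot be the second term, and $n\ge cdH^5/(\epsilon^2L^5)$. ∎

## E Proof of Lemmas

**Proof of Lemma 2.2.** The divergences are jointly convex, so $f$ is convex and hence continuous on $(0,1)$.

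For TV, $f(p)=(p-\sigma)_+$. For Chi-square, $f(p)=(p-\sqrt{\sigma p(1-p)})_+$, and for $p=p_*+x$ this equals

$$\frac{(1+\sigma)px}{p+\sqrt{\sigma p(1-p)}}\ge\frac x2 .$$

For KL, mean zero is feasible exactly when $-\log(1-p)\le\sigma$, that is, when $p\le p_*$. For $p=p_*+x$ we have $-\log(1-p)\ge\sigma+x$. The binary entropy of $q=f(p)$ is at most $q\log(e/q)$, so feasibility gives

$$\sigma\ge(1-q)(\sigma+x)-q\log(e/q).$$

Thus $x\le q(\sigma+1+\log(e/q))$. This also implies $q\ge cx^2$, so $\log(e/q)\le C\log(e/x)$, which proves the last claim. ∎

**Proof of Lemma A.1.** *(a)* The process $\operatorname{gap}(Z_s)$ is a submartingale. We may assume $\mathbb E\operatorname{gap}(Z_t)\le\Lambda/128$. For $s\in G$, with probability at least $1/2$, we then have both $\operatorname{gap}(Z_s)\le\Lambda/32$ and at least $m/8$ heavy coordinates. Work on this event.

At most $m/16$ coordinates lie more than $\Lambda/2$ below the maximum. So there is a set $\mathcal I$ of at least $m/32$ heavy coordinates that lie within $\Lambda/2$ of the maximum and exclude a fixed maximizer $i^*$. Integrating out $\zeta_s'$ and $\zeta_s(i^*)$ by Jensen's inequality gives

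$$\mathbb E[\operatorname{gap}(Z_{s+1})\mid\mathcal F_s]-\operatorname{gap}(Z_s)\ge\mathbb E\Big[\max_{i\in\mathcal I}(\zeta_s(i)-\Lambda/2)_+\Bigm|\mathcal F_s\Big].$$

Let $F(x)=\sum_{i\in\mathcal I}\mathbb P(\zeta_s(i)>x\mid\mathcal F_s)$. By independence, the right side is at least

$$\frac12\int_{\Lambda/2}^\infty\min\{1,F(x)\}\,dx .$$

If $F(\Lambda)\ge1$, this is at least $\Lambda/4$. Otherwise it is at least $\frac12\int_\Lambda^\infty F\ge mw_s\mu/64$. The expected gap therefore grows by at least $w_s\min\{\Lambda,m\mu\}/128$ at each $s\in G$. Summing over $G$ proves the claim.

*(b)* The coordinates are centered and one of them is zero, so $\mathbb E\|Z_t\|_1\le6\,\mathbb E\operatorname{gap}(Z_t)$. We may assume $\mathbb E\|Z_t\|_1\le\Lambda/8$.

For $s\in G$, with probability at least $1/2$, we have $\|Z_s\|_1\le\Lambda/2$ and some coordinate has a heavy absolute increment. On this event the submartingale $(\|Z_s\|_1-\Lambda/2)_+$ is zero, and its next value has conditional mean at least $w_s\mu$. Summing over $G$ gives $\mathbb E\|Z_t\|_1\ge w\mu/2$. ∎

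**Proof of Lemma A.2.** The number $\beta_t\pi_j(s,t)$ is the probability that the $(j+1)$-th success after $s$ occurs at $t$. Counting backward from $t$ gives the corresponding meaning of $\beta_s\pi_j(s,t)$. This proves the first two bounds.

For the last bound, take the shortest block following $s$ whose mass $a$ is at least $4(j+1)$. Then $a\le5(j+1)$. By Chebyshev's inequality, the block contains at most $j$ successes with probability at most $a/(a-j)^2\le1/2$. So the sum of $\beta_t\pi_j(s,t)$ over the block is at least $1/2$. The terms with $\pi_j(s,t)<1/(20(j+1))$ contribute at most $1/4$. ∎

**Proof of Lemma A.3.** Shift and rescale so that $V\in[0,1]$. The case $m=1$ is trivial. It suffices to show that, for $x\ge1$, the error is at most $C\kappa\sqrt{(x+\log m)/m}$ with probability at least $1-e^{-x}$.

For TV and Chi-square, use Lemma 2.1. At a fixed $\alpha$, Hoeffding's inequality controls the empirical mean of $V_\alpha$. By Theorem 10 of [17], its sample standard deviation is within $\sqrt{2x/(m-1)}$ of the true one with probability at least $1-2e^{-x}$. The plug-in standard deviation differs from the sample one by $O(1/m)$. The mean and the standard deviation are both 1-Lipschitz in $\alpha$, so a union bound over a grid of spacing $1/m$ finishes these cases.

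For KL, apply Bernstein's inequality to each of the at most $1/p_\wedge$ atoms, and put

$$y=C\sqrt{\frac{x+\log(2/p_\wedge)}{mp_\wedge}} .$$

If $y\le1/2$, then $\max|\hat p_m/p-1|\le y$ with probability at least $1-e^{-x}$. Both dual problems may be restricted to $\alpha\le1/\sigma$, where their objectives differ by at most $2y/\sigma$. If $y>1/2$, the error is at most $1\le2y$. ∎
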